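# Optimal Causal Partitioning with Bounded Overlap from Exact Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal partitioning splits $n$ variables into two overlapping subsets whose structures can be learned separately. The CPA method finds a valid partitioning with $O(n^{k+2})$ conditional independence (CI) tests of order at most $k$, but its cut ratio can be $\Omega(n)$ times the optimum. We assume a causal DAG without latent variables, faithfulness, and exact CI tests of unrestricted order. Degrees may be arbitrary. For every fixed $k\ge3$, we show that $O(n^{k+2})$ tests and polynomial time suffice to find a causal partitioning of minimum cut ratio among those with overlap at most $k$. If pairs already separated in the superstructure need not be separated again, then $O(n^{\lceil k/2\rceil+2})$ tests make every vertex cut of size at most $k$ valid, without enlarging it. Lower bounds of $\Omega(n^{k-2})$ and $\Omega(n^{\lceil k/2\rceil-1})$ tests show that both exponents are optimal up to an additive constant.

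## I. Introduction

Divide-and-conquer methods for causal discovery replace the variable set $V$ by two smaller sets $V_1$ and $V_2$. The split should preserve d-separation, and it should have a small cut ratio $|V_1\cap V_2|/\min(|V_1|,|V_2|)$. The difficulty is that it must be chosen before the causal graph is known.

Zhang et al. [1] proposed CPA for this task. CPA builds a superstructure from low-order CI tests, finds a vertex cut through the adjoint graph, and enlarges the cut by its neighbors. Their main result is that the output is a causal partitioning, obtained with $O(n^{k+2})$ tests of order at most $k$. This guarantees validity but not quality. The superstructure may hide a good cut, and the enlargement may absorb every variable.

We strengthen the guarantee to optimality, measured against the true causal graph. With exact tests of unrestricted order, no latent variables and fixed $k\ge3$, our contributions are as follows.

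1. We find an optimal causal partitioning among those with overlap at most $k$, using $O(n^{k+2})$ tests (Theorem 1).
2. With $O(n^{\lceil k/2\rceil+2})$ tests, we build a superstructure that shows every true vertex cut of size at most $k$. Relative to this superstructure, each such cut is valid as it stands (Theorem 2).
3. We prove that the exponents $k$ and $k/2$ are necessary up to additive constants, and that tests of high order cannot be avoided (Theorem 3).

## II. Related Work

*Partitioning methods.* SADA [2], CAPA [3] and Dsep-CP [4] search for cuts heuristically. Shah et al. [5] allow many subsets and make them valid by adding their neighbors in a given superstructure. Xie and Geng [6] decompose along separators of the moral graph. DiCoLa [7] extends that approach to latent variables and ranks candidate cuts by the ratio of [1]. These works do not guarantee a ratio close to the optimum of the true graph.

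*Number of CI tests.* Shiragur et al. [8] learn a coarse representation of the graph with polynomially many tests. Franquesa Monés et al. [9] learn the essential graph with $n^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. Our bounds depend only on $n$ and the size of the cut, and they hold even when $s$ is linear in $n$.

*Borrowed ideas.* Growing sets that are closed under parents, and detecting descendants of colliders by enlarging a separator, appear in [8], [9]. Shrinking a problem through Markov blankets appears in [6], [10], [11]. Step 1 in the proof of Lemma 5 is the criterion for restricted separators from [12]. Our lower bounds develop the idea of hiding a missing edge in a clique [9], [13].

## III. Preliminaries

Let $G_{\mathcal T}$ be the true causal DAG on $V$, with $|V|=n$ and all variables observed. We assume the Markov and faithfulness conditions and error-free tests. Thus a test of $x\perp y\mid S$ reports whether $S\subseteq V\setminus\{x,y\}$ d-separates $x$ and $y$. Its *order* is $|S|$. A *superstructure* is an undirected graph on $V$ that contains the skeleton of $G_{\mathcal T}$.

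We write $Pa$, $An$ and $De$ for parents, ancestors and descendants. Every vertex is its own ancestor and descendant. Let $M(X)$ be the moral graph of $An(X)$: two of its vertices are joined if they are adjacent or have a common child in $An(X)$.

A walk from $x$ to $y$ is *active* given $S$ if $x$ and $y$ occur only at its ends, its colliders lie in $S$, and its non-colliders lie outside $S$. We use four standard facts [14], [15].

- **(F1)** $x\perp y\mid S$ holds if and only if no walk from $x$ to $y$ is active given $S$.
- **(F2)** $x\perp y\mid S$ holds if and only if $S$ separates $x$ from $y$ in $M(\{x,y\}\cup S)$.
- **(F3)** If $u\notin De(v)$ and $Pa(v)\subseteq S\subseteq V\setminus(De(v)\cup\{u\})$, then $u\perp v\mid S$.
- **(F4)** If $x\perp y\mid S$, then $S$ contains no descendant of a common child of $x$ and $y$.

**Definition 1 (Cut).** A *cut* of a graph is a partition $(A,C,B)$ of its vertices with $A,B\ne\emptyset$ and no edge between the *sides* $A$ and $B$. It is a *$k$-cut* if $|C|\le k$. Its *parts* are $V_1=A\cup C$ and $V_2=B\cup C$, and its *ratio* is $\phi=|C|/\min(|V_1|,|V_2|)$. Unless another graph is named, cuts are cuts of $G_{\mathcal T}$.

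**Definition 2 (Causal partitioning [1]).** A cut *violates* a non-adjacent pair of $G_{\mathcal T}$ if some part contains the pair, but no part contains both the pair and a set that d-separates it. A *causal partitioning* is a cut that violates no pair.

**Definition 3 (Relative causal partitioning).** A cut is a *causal partitioning relative to a superstructure $G$* if it is a cut of $G$ and no violated pair is an edge of $G$.

Definition 3 corresponds to the first two conditions in the definition of Shah et al. [5]. It suffices for exact merging. The true skeleton consists of those edges of $G$ whose ends cannot be d-separated inside any part containing them.

## IV. Method

Fix $k\ge3$ and put $r=\lceil k/2\rceil$. Implicit constants in test counts and ratios may depend on $k$. The proofs of the lemmas and theorems are in the appendices.

### A. Exposing All Small Cuts

Consider $a$ and $b$ on opposite sides of a cut. We can separate them by guessing either their ancestors in the cut or their common children. These two sets are disjoint, so one of them is small.

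*Forward search.* For $y\notin Z$, let $I_y(Z)=\{x\notin Z\cup\{y\}:x\perp y\mid Z\}$. For every vertex $b$ and every sequence $c_1,\dots,c_t$ in $V\setminus\{b\}$ with $0\le t\le r$, put $Z_0=\emptyset$ and

$$Z_i=Z_{i-1}\cup\{c_i\}\cup\bigcup\{I_y(Z_{i-1}):y\notin Z_{i-1},\ b\notin I_y(Z_{i-1})\}.$$

For every $a\notin\{b,c_1,\dots,c_t\}$, put $S_0=\emptyset$ and

$$S_i=\big(S_{i-1}\cup I_a(S_{i-1})\cup Z_i\big)\setminus\{a\}.$$

Test $a\perp b\mid S_i$ for $i=0,\dots,t$, stopping at the first independence. By construction, $b$ belongs to none of the sets $Z_i$ and $S_i$.

**Lemma 1.** The forward search uses $O(n^{r+2})$ tests. It separates $a$ and $b$ whenever they lie on opposite sides of an $r$-cut of the subgraph induced by $An(\{a,b\})$.

*Backward search.* For every pair $a,b$, call $\mathrm{Back}(V,r-1)$, where $\mathrm{Back}(W,d)$ does the following.

1. Test $a\perp b\mid W\setminus\{a,b\}$. Return if this holds or if $d=0$.
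2. While some $x\in W\setminus\{a,b\}$ satisfies $x\perp a\mid W\setminus\{x,a\}$ or $x\perp b\mid W\setminus\{x,b\}$, remove one such $x$ from $W$.
3. Call $\mathrm{Back}(W\setminus\{z\},d-1)$ for every $z\in W\setminus\{a,b\}$.

**Lemma 2.** The backward search uses $O(n^{r+2})$ tests. It separates every non-adjacent pair with at most $r-1$ common children.

Let $G_0$ join the pairs $a,b$ that neither search separates. Take a $k$-cut $(A,C,B)$ with $a\in A$ and $b\in B$. The common children of $a$ and $b$ lie in $C\setminus An(\{a,b\})$. Since $|C|\le2r$, the set $C$ has at most $r$ vertices inside $An(\{a,b\})$ or at most $r-1$ outside it. So Lemma 1 or Lemma 2 applies. Hence *$G_0$, and every superstructure contained in it, has exactly the same $k$-cuts as $G_{\mathcal T}$.*

### B. Removing Violated Pairs

Let $Y_v$ be the set of vertices $x$ for which some non-neighbor $y\neq x$ of $x$ in $G_0$ shares with $x$ a child in $An(v)$. Then $Y_v\subseteq An(v)\setminus\{v\}$, and $Y_c\subseteq Y_v$ for $c\in An(v)$. The previous paragraph gives one more property.

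**(P)** If $x$ and $y$ lie on opposite sides of some $k$-cut and have a common child in $An(v)$, then $x,y\in Y_v$.

**Lemma 3.** All sets $Y_v$ can be computed with $O(n^4)$ further tests.

For every pair that lies on opposite sides of some $k$-cut of $G_0$, fix one such cut $(A^*,C^*,B^*)$ by a maximum-flow computation. Test

$$u\perp v\mid (Y_v\cup T)\setminus\{u\}\tag{1}$$

for all $v\in C^*$, $T\subseteq C^*\setminus\{v\}$ and $u\ne v$. This takes $O(n^3)$ tests in total. Let $G$ be obtained from $G_0$ by deleting the edges whose ends are found independent.

**Lemma 4.** Let $u,v$ be non-adjacent in $G_{\mathcal T}$. They are non-adjacent in $G$ in each of these cases:

- (a) $u\notin De(v)$, and two parents of $v$ lie on opposite sides of some $k$-cut;
- (b) $u\in An(v)$, and $u$ and a parent of $v$ lie on opposite sides of some $k$-cut;
- (c) some $k$-cut violates the pair.

### C. Selecting the Best Cut

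Definition 2 also requires us to recognize which cuts violate no pair. For every $T\subseteq V$ with $1\le|T|\le k$, put $Q_T=T\cup\bigcup_{c\in T}Y_c$. Let $\Gamma_T$ be the graph on $Q_T$ that joins $x$ and $y$ when $x\not\perp y\mid Q_T\setminus\{x,y\}$. These graphs cost $O(n^{k+2})$ tests in total.

An *$X$-detour* is a path that has at least one interior vertex and has all its interior vertices in $X$.

**Lemma 5.** Let $(A,C,B)$ be a $k$-cut. Every violated pair consists of a vertex $v\in C$ and a non-neighbor $u$ of $v$ in $G$. Such a pair is violated if and only if $\Gamma_T$ has an $X$-detour from $u$ to $v$ for every side $X$ with $u\notin X$ and every $T$ with $\{u,v\}\cap C\subseteq T\subseteq C$.

There may be exponentially many $k$-cuts, but they need not be enumerated.

**Lemma 6.** Given $G$, the sets $Y_v$ and the graphs $\Gamma_T$, one can find a minimum-ratio causal partitioning among the $k$-cuts, or determine that none exists. This takes time $2^{O(k^22^k)}n^{k+O(1)}$ and no further tests.

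### D. Guarantees

Both theorems hold for every DAG, under the assumptions of Section III and for fixed $k\ge3$.

**Theorem 1.** With $O(n^{k+2})$ CI tests and polynomial time, one can find a causal partitioning of minimum ratio among those with $|C|\le k$, or determine that none exists.

**Theorem 2.** With $O(n^{\lceil k/2\rceil+2})$ CI tests and polynomial time, one can construct a superstructure $G$ such that every $k$-cut of $G_{\mathcal T}$ is a causal partitioning relative to $G$. Within the same bounds, one can find a $k$-cut of minimum ratio, if any $k$-cut exists.

Every cut with $|C|>k$ has ratio at least $2(k+1)/(n+k+1)$. An output whose ratio is at most this value is therefore optimal over all overlap sizes.

## V. Lower Bounds

**Theorem 3.** Fix $k\ge3$ and let $n$ be large. Parts (a) and (b) concern the worst-case number of tests of adaptive randomized algorithms that succeed with probability at least $2/3$.

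- (a) It takes $\Omega(n^{k-2})$ tests to distinguish DAGs having a causal partitioning with $|C|\le k$ and ratio $O(1/n)$ from DAGs having no causal partitioning with $|C|\le k$.
- (b) It takes $\Omega(n^{\lceil k/2\rceil-1})$ tests to distinguish the former DAGs from complete DAGs.
- (c) Some DAG has a complete moral graph and a causal partitioning with $|C|=3$ and ratio $O(1/n)$. Tests of order below $\lfloor(n-3)/4\rfloor$ cannot distinguish it from a DAG all of whose cuts have ratio above $1/2$.

Parts (a) and (b) apply to the tasks of Theorems 1 and 2, respectively. On the DAG of part (c), an always-valid method that uses tests of bounded order, such as CPA, cannot achieve ratio $1/2$ or less. The methods of [6], [7] find no decomposition of this DAG, since its moral graph is complete. Theorems 1 and 2 achieve ratio $O(1/n)$.

## VI. Conclusion

For fixed overlap bound $k$, optimal causal partitioning takes $n^{k\pm O(1)}$ exact CI tests, and its relative version takes $n^{k/2\pm O(1)}$. Gaps of $n^4$ and $n^3$ remain between our upper and lower bounds. The bounds cover the partitioning step and exclude the cost of learning the two parts. The method uses large conditioning sets, as Theorem 3(c) shows it must in the worst case, and we make no finite-sample claim.

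## VII. Appendices

Contents of the appendices:

- Appendices VII-A to VII-F: Proofs of Lemmas 1 to 6
- Appendix VII-G: Proofs of Theorems 1 and 2
- Appendix VII-H: Proof of Theorem 3

### A. Proof of Lemma 1

*Proof.* We first count the tests. The set $Z_{i-1}$ depends only on $(b,c_1,\dots,c_{i-1})$, which has at most $n^i$ values. For each value, all the sets $I_y(Z_{i-1})$ together cost at most $n^2$ tests. The set $S_{i-1}$ depends also on $a$, and $I_a(S_{i-1})$ costs at most $n$ tests. There are at most $n^{i+2}$ tests of the form $a\perp b\mid S_i$. Since $i\le r$, the total is $O(n^{r+2})$.

Let $(A,C,B)$ be the given cut of $An(\{a,b\})$, with $a\in A$ and $b\in B$. Consider the run in which $c_1,\dots,c_t$ lists $C$ in topological order, and write $C_i=\{c_1,\dots,c_i\}$. We may assume that the run reaches $S_t$, since otherwise it has already succeeded.

*1) Closure under parents.* Let $x\in I_y(Z)$ and $p\in Pa(x)\setminus Z$. Then $p\ne y$, because $p$ is adjacent to $x$. An active walk from $y$ to $p$, extended by $p\to x$ and stopped at its first visit to $x$, would contradict $x\perp y\mid Z$. So $p\in I_y(Z)$. It follows that

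$$Pa(z)\subseteq Z_i\ \text{ for } z\in Z_i\setminus C_i,\qquad Pa(z)\subseteq S_i\cup\{a\}\ \text{ for } z\in S_i\setminus C_i.\tag{2}$$

*2) A blocking claim.* Call $S\supseteq C_i$ *$i$-good* if no vertex of $C_i$ has both a parent in $A\setminus S$ and a parent in $B\setminus S$. Suppose that:

- $S$ is $i$-good;
- $x\in A\setminus S$ and $y\in B\setminus S$ have no ancestor in $C\setminus C_i$;
- $Pa(z)\subseteq S\cup\{x\}$ for every $z\in S\setminus C_i$.

We claim that $x\perp y\mid S$. Suppose there is an active walk. The two neighbors of a collider on the walk are parents of it outside $S$, and they cannot both be $x$. Hence all colliders lie in $C_i$. Every other vertex of the walk is outside $S$ and is an ancestor of $x$, of $y$ or of a collider. It therefore lies in $A\cup B$. No edge joins $A$ to $B$, and colliders are never consecutive. So some collider has one neighbor on the walk in $A$ and the other in $B$. This contradicts $i$-goodness.

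*3) Both $Z_i$ and $S_i$ are $i$-good.* We use induction, the case $i=0$ being trivial. The sets increase with $i$, so only $c_i$ needs checking. Its parents have no ancestor in $C\setminus C_{i-1}$.

Suppose $c_i$ has parents $x\in A\setminus Z_i$ and $y\in B\setminus Z_i$. By (2) and the claim, $x\perp y\mid Z_{i-1}$. If $b\notin I_y(Z_{i-1})$, then $x\in Z_i$. Otherwise $y\in I_b(Z_{i-1})\subseteq Z_i$. Both cases are contradictions.

Suppose $c_i$ has parents $x\in A\setminus S_i$ and $y\in B\setminus S_i$. Since $Z_i$ is $i$-good and $Z_i\setminus\{a\}\subseteq S_i$, we must have $x=a$. By (2) and the claim, $y\in I_a(S_{i-1})\subseteq S_i$, again a contradiction.

Finally, (2) and the claim with $i=t$ give $a\perp b\mid S_t$. □

### B. Proof of Lemma 2

*Proof.* For each pair, $O(n^{r-2})$ calls reach Step 2, which costs $O(n^2)$ tests. The other $O(n^{r-1})$ calls make one test each. Summing over pairs gives $O(n^{r+2})$.

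Let $a,b$ be non-adjacent. For $x,y\in W$, a *$W$-walk* from $x$ to $y$ is a walk that is active given $W\setminus\{x,y\}$. Call $W$ *clean* if every $W$-walk from $a$ to $b$ has the form $a\to c\leftarrow b$. The set $V$ is clean, because all interior vertices of a $V$-walk are colliders.

*1) Step 2 keeps $W$ clean.* Suppose $x\perp a\mid W\setminus\{x,a\}$. If a $(W\setminus\{x\})$-walk from $a$ to $b$ visited $x$, its segment up to the first visit would be a $W$-walk from $a$ to $x$. So it avoids $x$ and is itself a $W$-walk. The case of $b$ is symmetric.

*2) Step 3 can delete a common child and keep $W$ clean.* Suppose $W$ is clean and Step 1 finds dependence. Then $W$ contains a common child $c$. Step 2 cannot remove $c$, since $c$ is adjacent to both $a$ and $b$. After Step 2, choose $z\in W\cap De(c)$ with no proper descendant in $W$. Clearly $z\notin\{a,b\}$.

No $W'$-walk with $W'\subseteq W$ uses an edge directed out of $z$. Indeed, following the walk along such an edge gives a directed path from $z$ to a collider or an endpoint. That vertex would be a proper descendant of $z$ in $W$.

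Since $z$ survived Step 2, there are $W$-walks from $a$ to $z$ and from $b$ to $z$. Both end with an arrowhead at $z$. The first avoids $b$. Otherwise $b$ would be a collider on it, and its initial segment would be a $W$-walk from $a$ to $b$ with an arrowhead at $b$, although $W$ is clean. Likewise the second avoids $a$. Joining them at $z$ gives a $W$-walk from $a$ to $b$. Since $W$ is clean, $z$ is a common child.

A $(W\setminus\{z\})$-walk from $a$ to $b$ could visit $z$ only as a non-collider, which requires an edge out of $z$. So it avoids $z$ and is a $W$-walk. Thus $W\setminus\{z\}$ is clean.

Along one branch of the recursion, the sets therefore stay clean and lose one common child per level. For a clean set with no common child, Step 1 finds independence. This happens within $r-1$ levels. □

### C. Proof of Lemma 3

*Proof.* Let $x,y$ be non-adjacent in $G_0$, and let $E_{xy}$ be the set of descendants of their common children. We have $x\in Y_v$ exactly when $v\in E_{xy}$ for some such $y$. So it suffices to find each $E_{xy}$ with $O(n^2)$ tests.

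Start from the separator $S$ found for $x,y$. While some $z\notin S\cup\{x,y\}$ satisfies $x\perp y\mid S\cup\{z\}$, add it to $S$. We claim that $E_{xy}=V\setminus(S\cup\{x,y\})$ at termination.

By (F4), $S$ avoids $E_{xy}$, and by acyclicity $x,y\notin E_{xy}$. Suppose some vertex lies outside $S\cup\{x,y\}\cup E_{xy}$, and let $z$ be the first one in topological order. Its parents are not in $E_{xy}$, so they lie in $S\cup\{x,y\}$.

Since $z$ was not added, some walk from $x$ to $y$ is active given $S\cup\{z\}$. It is not active given $S$, so it has $z$ as a collider. The neighbors of this collider are parents of $z$ outside $S$, so they are $x$ and $y$. Then $z\in E_{xy}$, a contradiction. □

### D. Proof of Lemma 4

*Proof.* (a) Let $(A^*,C^*,B^*)$ be the cut fixed for the two parents. Then $v\in C^*$. Each parent of $v$ outside $C^*$ is opposite to one of the two, so it lies in $Y_v$ by (P). For $T=Pa(v)\cap C^*$, the conditioning set in (1) contains $Pa(v)$ and no descendant of $v$. Now (F3) applies.

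(b) Let $y$ be the given parent. Let $(A^*,C^*,B^*)$ be the cut fixed for $u,y$, with $u\in A^*$ and $y\in B^*$. Then $v\notin A^*$. If $v\in B^*$, the pair $u,v$ is already non-adjacent in $G_0$.

Otherwise $v\in C^*$. Take $T=(C^*\cap An(v))\setminus\{v\}$ and $S=(Y_v\cup T)\setminus\{u\}$. Since $S\cup\{u\}\subseteq An(v)$, by (F2) it suffices to show that $S$ separates $u$ from $v$ in $M(v)$.

Suppose a path from $u$ to $v$ avoids $S$. All its vertices except $v$ lie in $A^*\cup B^*$. The vertex just before $v$ is a parent $p\ne u$ of $v$. As $p\notin Y_v$, property (P) applied to $p,y$ shows that $p\in B^*$. So some edge of the path joins $A^*$ to $B^*$. Its ends must have a common child in $An(v)$. By (P), its end in $B^*$ lies in $S$, a contradiction.

(c) We show that every pair violated by a cut $(A,C,B)$ can be named $u,v$ so that $v\in C$ and one of the following holds.

- **(V1)** $u\in An(v)\setminus C$, and $v$ has a parent on the side opposite to $u$.
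- **(V2)** $u\in C\setminus De(v)$, and $v$ has parents on both sides.

Suppose first that one vertex of the pair lies outside $C$, say $u\in A$. Then $v\in V_1$ and $Pa(u)\subseteq V_1$, so $Pa(u)$ does not separate the pair. By (F3), $v\in De(u)$. Hence $Pa(v)$ separates the pair and must meet $B$. This forces $v\in C$ and gives (V1).

If both vertices lie in $C$, name them so that $u\notin De(v)$. Then $Pa(v)$ separates them, so it is contained in neither part. This gives (V2).

For a $k$-cut, (V1) is covered by (b), and (V2) by (a). □

### E. Proof of Lemma 5

*Proof.* The first assertion follows from (V1), (V2) and Lemma 4(c).

Call the components of $G-C$ *blocks*. Any two blocks lie on opposite sides of some $k$-cut. Call $c\in C$ a *junction* if it has parents in two blocks. For every $c\in C$, put

$$P_c=(Y_c\cap N_G(c))\setminus C,$$

where $N_G(c)$ is the neighborhood of $c$ in $G$. If $c$ is a junction, then $P_c=Pa(c)\setminus C$. Indeed, (P) puts these parents in $Y_c$, and by Lemma 4(a) no non-parent in $Y_c$ is adjacent to $c$ in $G$.

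Let $J_T$ be the set of $c\in C$ for which $P_c$ is contained in $Q_T$ and is a clique of $\Gamma_T$. Form $\Gamma'_T$ from $\Gamma_T$ by deleting each edge between different blocks, unless both its ends lie in one $P_c$ with $c\in J_T$. We prove necessity for $\Gamma'_T$ and sufficiency for $\Gamma_T$, so *the criterion holds with either graph*.

Since $An(Q_T)=An(T)$, (F2) shows that $x,y\in Q_T$ are adjacent in $\Gamma_T$ exactly when $M(T)$ has a path between them with no interior vertex in $Q_T$.

*1) The pair is violated if and only if $M(\{u,v\})$ has an $X$-detour from $u$ to $v$ for each side $X\not\ni u$.* The vertices $u,v$ are non-adjacent in this moral graph, because a common child cannot be an ancestor of either. Suppose $u,v\in V_1$. By (F2), a $B$-detour rules out every separator inside $V_1$. If there is no $B$-detour, then $(An(\{u,v\})\cap V_1)\setminus\{u,v\}$ is a separator. The case of $V_2$ is symmetric.

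*2) Every edge of $M(T)$ between different blocks has both ends in $Q_T$ and belongs to $\Gamma'_T$.* Its ends are parents of a junction $c\in An(T)$. The set $P_c=Pa(c)\setminus C$ lies in $Y_c\subseteq Q_T$. It is a clique of $M(T)$, and hence of $\Gamma_T$. So $c\in J_T$.

*3) Necessity.* Let the pair be violated, and fix $T$ and $X$. By (V1) and (V2), $An(\{u,v\})\subseteq An(T)$. So Step 1 gives an $X$-detour $\pi$ in $M(\{u,v\})\subseteq M(T)$.

We check that $Q_T$ contains $u$ and an interior vertex of $\pi$. If $u\notin C$, the first edge of $\pi$ joins different blocks, and Step 2 applies. If $u\in C$, then $u\in T$. By (V2), one endpoint $w$ of $\pi$ is a junction with no child in $An(\{u,v\})$. Its neighbor on $\pi$ is therefore a parent of $w$, and lies in $P_w\subseteq Q_T$.

The vertices of $\pi$ in $Q_T$, taken in order, thus form an $X$-detour in $\Gamma_T$. Suppose two consecutive ones lie in different blocks. The segment of $\pi$ between them avoids $C$, so it contains an edge between different blocks. By Step 2, the segment is that single edge, and it belongs to $\Gamma'_T$. So the detour lies in $\Gamma'_T$.

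*4) Sufficiency.* Take $T=C\cap An(\{u,v\}\cap C)$. The existence of a detour in $\Gamma_T$ gives $u\in Q_T\subseteq An(T)$. Hence $M(T)=M(\{u,v\})$, and every vertex of $C$ in this graph lies in $T$.

Each edge of an $X$-detour in $\Gamma_T$ has an end in $X$. It expands to a path of $M(T)$ whose interior avoids $Q_T$, and hence avoids $C$. By Step 2, this interior stays in the block of that end. Joining these paths and removing cycles gives an $X$-detour in $M(\{u,v\})$. By Step 1, the pair is violated. □

### F. Proof of Lemma 6

*Proof.* Enumerate the sets $C$ with $|C|\le k$ for which $G-C$ is disconnected. For each one, we must assign the blocks to the two sides. We use the notation of Appendix VII-E. The sets $P_c$ and $J_T$ are computable from the input.

*1) A bounded description of detours.* For nonempty $T\subseteq C$, define at most $2k$ labelled vertex sets, called *ports*. There is a *clique port* $P_c$ for each $c\in J_T$, and an *end port* $N_{\Gamma_T}(c)$ for each $c\in T$.

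For a block $K$, let $L_T(K)$ be the set of pairs of ports, possibly equal, that meet a common component of $\Gamma_T[K\cap Q_T]$. For a side $X$, put $L_T(X)=\bigcup_{K\subseteq X}L_T(K)$.

Let $u,v,T,X$ be as in Lemma 5. Then $\Gamma'_T$ has an $X$-detour from $u$ to $v$ if and only if there are ports $p_0,\dots,p_\ell$, with $\ell\ge1$, such that:

- $p_0$ is the end port of $u$ if $u\in C$, and a clique port containing $u$ otherwise;
- $p_1,\dots,p_{\ell-1}$ are clique ports, and $p_\ell$ is the end port of $v$;
- every pair $(p_{i-1},p_i)$ lies in $L_T(X)$.

To obtain the ports from a detour, split its interior into maximal runs inside single blocks. Every edge of $\Gamma'_T$ between different blocks lies in a clique port.

Conversely, each pair $(p_{i-1},p_i)$ supplies a path inside $X$ from a vertex of $p_{i-1}$ to a vertex of $p_i$. The end of one path and the start of the next share a clique port, so they are equal or adjacent in $\Gamma'_T$. The first vertex is adjacent to $u$, and the last to $v$. Removing cycles gives a detour.

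*2) Optimization.* Call $(L_T(A),L_T(B))_{T}$ the *profile* of an assignment. There are $2^{O(k^22^k)}$ candidate profiles. By Step 1, the criterion of Lemma 5 depends only on $u$, $v$, the side of $u$ and the profile. It is monotone: enlarging the profile can only create violations.

For each candidate profile $\Lambda$, evaluate the criterion with $\Lambda$ in place of the true profile. Discard $\Lambda$ if a pair inside $C$ is declared violated. Otherwise, permit a block $K$ on side $X$ when both of the following hold:

- for every $T$, the set $L_T(K)$ is contained in the entry of $\Lambda$ for $(T,X)$;
- with $K$ on side $X$, no pair $u\in K$, $v\in C$ is declared violated.

A permitted assignment has its profile contained in $\Lambda$, so by monotonicity it violates no pair. Conversely, every causal partitioning with overlap $C$ is permitted under its own profile.

The permissions constrain each block separately. The subset-sum dynamic program therefore lists, in polynomial time, all attainable values $0<|A|<n-|C|$, with an assignment for each. The ratio depends only on $|A|$ and $|C|$. Taking the best over all $C$ and $\Lambda$ proves the lemma. □

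### G. Proofs of Theorems 1 and 2

*Proof.* By Lemmas 1 to 3 and the count after (1), constructing $G$ takes $O(n^{r+2}+n^4)$ tests and polynomial time. This is $O(n^{r+2})$ tests, because $r\ge2$. Edges are deleted only after an independence is observed, so $G$ is a superstructure. It is contained in $G_0$, so it has the same $k$-cuts as $G_{\mathcal T}$. By Lemma 4(c), each of them is a causal partitioning relative to $G$. Enumerating $C$ and running subset sum on the block sizes finds one of minimum ratio. This proves Theorem 2.

The graphs $\Gamma_T$ take $O(n^{k+2})$ further tests. Lemma 6 then gives Theorem 1. □

### H. Proof of Theorem 3

*Proof.* Suppose an algorithm with at most $q$ tests distinguishes a fixed DAG from a random DAG. Suppose also that each single test has different answers on the two with probability at most $\varepsilon$. For fixed random bits, the two runs coincide unless one of the tests made on the fixed DAG changes its answer. Success probability $2/3$ therefore requires

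$$q\ge 1/(3\varepsilon).\tag{3}$$

**(a)** Take two vertices $c,v$, and divide the rest into sets $U,P,P',A_1,A_2$, each of size at least $m=\lfloor(n-2)/5\rfloor>k$. Put $N=U\cup P\cup P'$ and $A=A_1\cup A_2$. Place a complete DAG on $A$, with $A_1$ first. Add all edges

$$A_1\to c,\qquad P\to c,\qquad c\to v,\qquad P'\to v,\qquad v\to A_2.$$

For $H\subseteq U$ with $|H|=k-2$, obtain $D_H^+$ by adding a complete DAG on $N$ in the order $H,P,P',U\setminus H$. Obtain $D_H$ from it by deleting the edges from $P$ to $P'$. All the graphs $D_H^+$ have the same skeleton and v-structures, so they give the same test answers [16]. They play the role of the fixed DAG.

*1) No $k$-cut of $D_H^+$ is a causal partitioning.* Let $C$ be the overlap of a $k$-cut. The sets $N\setminus C$ and $A\setminus C$ are nonempty cliques, and each of $c,v$ has neighbors in both. So the two cliques lie on opposite sides, and $c,v\in C$.

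Choose $u\in A_1$, $p\in P$ and $p'\in P'$ outside $C$. A separator of $u$ and $v$ must contain $c$. Because of the path $u\to c\leftarrow p\to p'\to v$, it must also contain $p$ or $p'$. So the pair $u,v$ is violated.

*2) The cut $(A,\ H\cup\{c,v\},\ N\setminus H)$ is a causal partitioning of $D_H$.* The only non-adjacent pairs of type (V1) are $u,v$ with $u\in A_1$. By (F2), $H\cup\{c\}$ separates them. The only non-adjacent pairs of type (V2) are $h,c$ with $h\in H$, and $P$ separates them. So no pair is violated. The ratio is at most $k/(2m)$.

*3) A test of $x\perp y\mid S$ distinguishes $D_H$ from $D_H^+$ only if $S\cap U=H$.* Let $M\subseteq M^+$ be the two moral graphs in (F2). If $S$ meets $U\setminus H$, then it contains a common child of all of $H\cup P\cup P'$, and so $M=M^+$.

Now suppose some $h\in H$ is outside $S$, and take a shortest path from $x$ to $y$ in $M^+-S$, if one exists. A vertex of $M^+$ that is absent from $M$ lies in $P$. It can be absent only when $c$ is in neither graph. Its neighbors in $M^+$ then lie in $N$ and are pairwise adjacent, so the shortest path avoids it.

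Any edge of the path that is missing from $M$ therefore joins some $p\in P$ to some $p'\in P'$. Replace it by $p-h-p'$. This connects $x$ to $y$ in $M-S$, so the answers agree.

For uniformly random $H$, we may thus take $\varepsilon=1/\binom{m}{k-2}$ in (3). This gives $q=\Omega(n^{k-2})$.

**(b)** Put $s=r-1$ and $m=\lfloor(n-2s-1)/4\rfloor$. Order the vertices as

$$H_1,\ A_1,\ B_1,\ c,\ A_2,\ B_2,\ H_2,$$

where $|H_1|=|H_2|=s$, $|A_1|=|B_1|=|B_2|=m$ and $|A_2|\ge m$. Put $A=A_1\cup A_2$ and $B=B_1\cup B_2$. Let $F$ contain every forward edge except those between $A$ and $B$.

The cut with sides $A$ and $B$ has overlap $2s+1\le k$ and ratio $O(1/n)$. Its parts are cliques, so it is a causal partitioning.

Suppose $x\perp y\mid S$ in $F$, say with $x\in A$ and $y\in B$. Then $S$ contains the common parents $H_1$ and avoids the common children $H_2$. If $x\in A_1$ and $y\in B_1$, then $c$ is a common child, and $S$ avoids $A_2$ by (F4). Otherwise $c\in An(\{x,y\})$, so the moral graph joins all of $A_1$ to all of $B_1$. Since $A$ and $B$ are cliques, $S$ must then contain $A_1$ or $B_1$. Hence one of three events occurs:

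- $H_1\subseteq S$ and $A_2\cap S=\emptyset$;
- $A_1\subseteq S$ and $H_2\cap S=\emptyset$;
- $B_1\subseteq S$ and $H_2\cap S=\emptyset$.

Label the vertices of $F$ uniformly at random, and fix $S$. Each event involves one set of size $s$ and one of size at least $m$. Given their union, there are at least $\binom{m+s}{s}$ equally likely splits, and at most one realizes the event. A complete DAG answers every test with dependence. So (3) holds with $\varepsilon=3/\binom{m+s}{s}$, and $q=\Omega(n^{r-1})$.

**(c)** Take $F$ with $s=1$, so that $m=\lfloor(n-3)/4\rfloor$. Its last vertex is a child of all the others, so its moral graph is complete. Let $F'$ contain every forward edge except those between $A_1$ and $B_1$.

By the argument in (b), a test of order below $m$ can report independence in $F$ only for a pair in $A_1\times B_1$. The same holds in $F'$, which has no other non-adjacent pairs. In both graphs, (F4) confines the separators of such a pair to $H_1\cup A_1\cup B_1$. This set is closed under ancestors in both graphs, and they agree on it. By (F2), all tests of order below $m$ have the same answers in $F$ and $F'$.

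In $F'$, each vertex outside $A_1\cup B_1$ is adjacent to all other vertices. Every cut of $F'$ therefore has $|C|\ge n-2m>n/2$, and so has ratio above $1/2$. □
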